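# Signed-FedGNN: The Optimal Residual Error of Federated Graph Learning under a Total Sampling Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training of graph neural networks (GNNs) is limited by the cost of sampling neighbors held by other clients. Swift-FedGNN lowers this cost by letting $K$ of the $M$ clients use such neighbors once every $I$ iterations. Its convergence theorem leaves a residual error that persists however many neighbors are sampled. We determine the smallest residual error compatible with this schedule.

Suppose that a training node may sample at most $S$ cross-client edges in total over all layers. Let $p$ be the probability that a propagation path crosses clients, and let $N=KT/I$, where $T$ is the number of iterations. Once $T/I$ exceeds a fixed polynomial in $S/p$, the minimax squared stationarity error is
$$\Theta\left(\frac{p^2}{S\min\{S,\log 2N\}}\right).$$
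This holds at every fixed depth, needs only Lipschitz first derivatives, and has constants independent of graph size, degrees and network width. If the budget is imposed only on average, a constant number of sampled edges per training node gives the rate $\widetilde{\mathcal O}(T^{-1/2})$ with no residual error.

## 1 Introduction

**1) Background and Motivation:** When a graph is split among clients, the loss of one node depends on data stored elsewhere. Swift-FedGNN [1] mostly ignores this dependence and occasionally restores it for a few clients. For an $L$-layer network, Theorem 5.6 of [1] bounds the average squared gradient norm by
$$\mathcal O\Big(\frac1{\sqrt{MT}}\Big)+\Big(1-\frac K{IM}\Big)L^2\big(B^l_{\Delta G}+B^r_{\Delta G}\big)^2+\frac K{IM}L^2\big(B^f_{\Delta G}\big)^2. \tag{1}$$
Here $B^l_{\Delta G}$ and $B^f_{\Delta G}$ bound sampling errors. The constant $B^r_{\Delta G}$ accounts for missing cross-client neighbors and does not decrease with the fan-out $F$.

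The residual is not only a matter of analysis. Even when $K=M$ and $I=1$, the sampled gradient can have mean zero at a point where the true squared gradient is $\Omega(1/F)$ (Appendix C). A tree with uniform fan-out and $S$ edges has $F\le S^{1/L}$. We ask how small the residual can be made with the same $S$ edges.

**2) Technical Challenges:**

**One Budget for All Layers.** An accurate embedding needs many neighbors, and each of their embeddings must be accurate too. The resulting costs ordinarily multiply across layers.

**Limited Smoothness in High Dimension.** The gradient is only Lipschitz in the embeddings, so it has no higher-order bias expansion to cancel. Polynomial approximation reduces the bias, but its usual error bounds grow with the width.

**3) Our Contributions:**

- We give an algorithm, Signed-FedGNN, that replaces the residual in (1) by $\mathcal O(p^2/(kS))$ for any chosen $k\in[1,S]$ and all $K$ and $I$. The variance grows by a factor $e^{2k}$. The exponent of $S$ is independent of depth, and there are no extra logarithms.
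- We prove a matching lower bound for every algorithm with the same access to the graph. In particular, the optimal limiting residual is $\Theta(p^2/S^2)$.
- We remove the residual altogether when only the expected number of sampled edges is limited.

## 2 Related Work

**1) Distributed and Federated Graph Learning:** Control variates for neighbor sampling appear in [2]. The drawback of uncorrected alternation between a cheap and an exact objective is analyzed in [3]. The closest successor to [1] is CE-FedGNN [4], which attains $\mathcal O(T^{-1/2})$ without a residual by tracking an embedding for each node. Its bound contains the inverse of the smallest node-sampling probability, and so deteriorates with graph size. Our bounds are uniform over graphs.

**2) Nested Stochastic Optimization:** Plug-in gradients with $F$ inner samples have squared bias $\mathcal O(1/F)$ [5]. Extrapolation improves this when higher derivatives exist [6]. Randomized multilevel Monte Carlo [7] was extended to arbitrary depth in [8, 9], with guarantees on expected cost. With Hölder Hessians, [9] reaches an $\varepsilon$-stationary point using $\mathcal O(\varepsilon^{-4})$ samples. Without that condition, its gradient estimator loses a factor $\log^{2L}(1/\varepsilon)$. Our averaged variant loses $\log^2(1/\varepsilon)$ at every depth, and our main result caps the cost of every run.

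**3) Sources of the Techniques:** The rate $1/\sqrt{S\min\{S,\log N\}}$ is known for learning a population of scalar coin biases [10, 11]. Our lower bound adapts their moment-matching argument, using the priors of [12].

The upper bound converts the Fourier approach to quantum mean estimation [13, 14], including its dyadic truncation, into a classical estimator. The conversion uses the polynomial method [15] and signed sampling weights [16]. Multilevel quantum estimation of nested expectations appears in [17]. We also use Taylor correction with sample splitting [18], majority selection [19], multiscale repetition [20], and the Moreau-envelope argument of [21].

## 3 Federated Graph Learning: Preliminaries

The nodes $\mathcal V$ of a finite graph are partitioned among $M$ clients. For row-stochastic propagation matrices $P^{(l)}$ and parameters $\theta=(W^{(l)})_{l=1}^L$, let
$$h_v^{(0)}=x_v,\qquad z_v^{(l)}=W^{(l)}\sum_uP^{(l)}_{vu}h_u^{(l-1)},\qquad h_v^{(l)}=\sigma_v^{(l)}(z_v^{(l)}). \tag{2}$$
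Write $f_v(\theta)=\ell_v(h_v^{(L)})$ and $\mathcal L=\mathbb E_vf_v$, where $v$ is a uniform training node of a uniform client. We optimize over
$$\mathcal W=\{\theta:\|W^{(l)}\|_F\le2B_W\text{ for all }l\}.$$

Fix a set $\mathcal E_0$ of directed intra-client edges that are aggregated exactly. Let $\bar P^{(l)}$ be $P^{(l)}$ with all other entries set to zero. The corresponding quantities $\bar z,\bar h,\bar f_v$ are computable locally.

A *path* from $u_l=v$ is generated by drawing $u_{j-1}\sim P^{(j)}_{u_j,\cdot}$ for $j=l,\dots,1$. Let $p_v^{(l)}$ be the probability that it uses an edge outside $\mathcal E_0$, with $p_v^{(0)}=0$. This too is computable locally. Put $p_v=p_v^{(L)}$ and $p=\mathbb E_vp_v$.

An *exploration* begins with one known training node. Everything reachable from a known node along $\mathcal E_0$ is also known, including features, activations and rows of $\bar P^{(l)}$. A *query* at a known node $v$ and layer $l$ makes known a neighbor $u$, drawn with probability proportional to $P^{(l)}_{vu}-\bar P^{(l)}_{vu}$. The budget $S$ counts queries. Two cases matter most.

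- If $\mathcal E_0=\emptyset$, then $p=1$ and every sampled edge is charged. One sampled tree of [1] costs $S=F+\dots+F^L$.
- If $\mathcal E_0$ contains all intra-client edges, only cross-client edges are charged.

## 4 The Signed-FedGNN Algorithm

Let $R=T/I$ be an integer and $N=KR$. Local iterations estimate $\mathbb E_v\nabla\bar f_v$. The $N$ explorations estimate the corrections $\Delta_v=\nabla f_v-\nabla\bar f_v$.

> **Algorithm 1: Signed-FedGNN.** Given $\theta_0\in\mathcal W$, for $r=0,\dots,R-1$:
>
> 1. The server broadcasts $\theta_r$ and draws a uniform set $\mathcal K$ of $K$ clients.
> 2. Each client $m$ draws $I$ independent uniform training nodes and uploads the average $g^m$ of their gradients $\nabla\bar f_v(\theta_r)$.
> 3. Each $m\in\mathcal K$ draws one more training node $v$ and computes the estimate $\widehat\Delta^m=\widehat\Delta_v$ defined below.
> 4. The server sets $\theta_{r+1}=\mathrm{Proj}_{\mathcal W}(\theta_r-\eta d_r)$, where $d_r=\frac1M\sum_mg^m+\frac1K\sum_{m\in\mathcal K}\widehat\Delta^m$.

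**Signed samplers.** Fix $b\in[1,\infty]$. A *sampler* is a randomized procedure that returns an output $Y$ and a real weight $w$ such that $B\mapsto\mathbb E[w\mathbf 1\{Y\in B\}]$ is a probability measure. We call this measure its *law*. The symbols $\mathsf EY$ and $\|Y\|_q=(\mathsf E\|Y\|^q)^{1/q}$ refer to the law, whereas $\mathbb E$ refers to the actual execution.

The *cost* of a sampler is at most $c$ if, on every run,
$$\#\text{queries}+b\log\max\{1,|w|\}\le c.$$
For $b=\infty$ we require $w=1$. When samplers run in sequence, possibly adaptively, their weights are multiplied. Costs then add, and conditioning shows that laws compose as they do for ordinary random variables.

Lemma A.4 constructs a sampler $\mathrm{MEAN}(A,W,t)$ that estimates $W\mathsf EA$ at cost $\mathcal O(t)$.

**Estimating embeddings.** For each node $v$, layer $l$ and level $i\ge0$, we define samplers $Z_{v,i}^{(l)}$ and $X_{v,i}^{(l)}$. The first estimates $z_v^{(l)}$. The means of the second sum over $i$ to $h_v^{(l)}-\bar h_v^{(l)}$.

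Set $X_{v,i}^{(0)}=0$. For $l\ge1$, suppress the indices $v,l$. If $p_v^{(l)}=0$, set $Z_i=\bar z$ and $X_i=0$. Otherwise proceed as follows, using fresh randomness in every call.

**Step 1)** Let $\alpha_u=p_u^{(l-1)}$ if $(v,u)\in\mathcal E_0$, and $\alpha_u=1$ otherwise. Then $p_v^{(l)}=\sum_uP_{vu}\alpha_u$. Draw $u$ with probability $P_{vu}\alpha_u/p_v^{(l)}$, which takes at most one query, and return
$$A_j=\frac{p_v^{(l)}}{\alpha_u}\Big(X_{u,j}^{(l-1)}+\mathbf 1\{j=0,\ (v,u)\notin\mathcal E_0\}\,\bar h_u^{(l-1)}\Big).$$

**Step 2)** Let $Z_i$ be the projection of
$$\bar z+\sum_{j\ge0}\mathrm{MEAN}(A_j,W,2^{i-j/4})$$
onto a ball of radius $Cp_v^{(l)}$ about $\bar z$. Only finitely many summands are nonzero. The constant is fixed in Appendix A.3.

**Step 3)** Let $U_i=\bar z+\sum_{j=0}^iW\widetilde A_j$, where $\widetilde A_j$ averages $\lceil2^{i-3j/2}\rceil$ copies of $A_j$.

**Step 4)** Let $J$ be the Jacobian of $\sigma$, let $\mathcal T_y(x)=\sigma(y)+J(y)(x-y)$, and set $Z_{-1}=\bar z$. Draw $Z_i,Z_{i-1},U_i,A_i$ independently, once each, and return
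$$X_i=\mathcal T_{Z_i}(U_i)-\mathcal T_{Z_{i-1}}(U_i-WA_i). \tag{3}$$

**Estimating the correction.** For a path $\gamma=(u_L,\dots,u_0)$ from $v$ and vectors $\zeta=(\zeta_1,\dots,\zeta_L)$, put
$$e_L=J^{(L)}_{v}(\zeta_L)^\top\nabla\ell_v\big(\sigma_v^{(L)}(\zeta_L)\big),\qquad e_l=J^{(l)}_{u_l}(\zeta_l)^\top W^{(l+1)\top}e_{l+1}.$$
Let $G_\gamma(\zeta)$ have first block $e_1x_{u_0}^\top$ and, for $l\ge2$, $l$-th block $e_l\,\sigma^{(l-1)}_{u_{l-1}}(\zeta_{l-1})^\top$. To define $\bar G_\gamma$, take $\zeta_l=\bar z^{(l)}_{u_l}$ and set block $l$ to zero unless $(u_j,u_{j-1})\in\mathcal E_0$ for all $j\ge l$. The sampler $D_i$ draws $\gamma$ and returns
$$D_i=G_\gamma\big(Z^{(1)}_{u_1,i},\dots,Z^{(L)}_{u_L,i}\big)-\bar G_\gamma.$$
By Lemma 1 below, its cost is at most $C_*2^i$ for a constant $C_*$. We use it in two ways.

- **Capped variant.** Given $k\in[1,S]$, take $b=S/k$ and the largest $i\ge0$ with $C_*2^i\le S$. Run $D_i$ and return its weight times its output. If no such $i$ exists, return zero.
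- **Averaged variant.** Take $b=\infty$ and $i_*=\lceil\frac12\log_2N\rceil$. Choose $i\in\{0,\dots,i_*\}$ with probability $\pi_i=2^{-i}/(i_*+1)$. Return $(D_i-D_{i-1})/\pi_i$, computed on a common path, where $D_{-1}=0$. With the remaining probability, return zero.

## 5 Theoretical Performance Analysis

**Assumption 1.** Each $\ell_v$ is $C_\ell$-Lipschitz and has an $L_\ell$-Lipschitz gradient.

**Assumption 2.** Each activation satisfies $\|\sigma(0)\|\le B_\sigma$. In operator norm, its Jacobian is bounded by $C_\sigma$ and is $L_\sigma$-Lipschitz.

**Assumption 3.** Every feature vector satisfies $\|x_v\|\le B_X$.

Throughout, $C$ depends only on these constants, $B_W$ and $L$. In particular, it does not depend on $b$.

These assumptions cover the setting of [1], where $P$ is the GCN matrix, $\|P\|_F\le B_P$, $\|X\|_F\le B_X$, and $\sigma(0)=0$ is used in Lemma H.3. To see this, precompute
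$$s_u^{(0)}=\|x_u\|+B_X|\mathcal V|^{-1/2},\qquad s^{(l)}=Ps^{(l-1)},$$
so that $0<s_v^{(l)}\le2B_P^lB_X$. The same objective has the form (2) with features $x_u/s_u^{(0)}$ and
$$P^{(l)}_{vu}=\frac{P_{vu}s_u^{(l-1)}}{s_v^{(l)}},\qquad\sigma_v^{(l)}(z)=\frac{\sigma(s_v^{(l)}z)}{s_v^{(l)}},\qquad\ell_v(h)=\ell(s_v^{(L)}h,y_v).$$
Nonnegative matrices with bounded row sums are also covered, by absorbing the row sums into the activations.

Define $\varphi(t)=\min\{t^{-1/2},\sqrt b/t\}$ and $\varphi_i=\varphi(2^i)$. The first lemma says that a deep embedding can be estimated at the same rate as a single mean.

**Lemma 1.** *For $\theta\in\mathcal W$, the sampler $Z^{(l)}_{v,i}$ has cost at most $C2^i$ and satisfies*
$$\|Z^{(l)}_{v,i}-z_v^{(l)}\|_8\le Cp_v^{(l)}\varphi_i.$$
*Both $z_v^{(l)}$ and every possible output lie within $Cp_v^{(l)}$ of $\bar z_v^{(l)}$.*

**Lemma 2.** *The capped variant makes at most $S$ queries and satisfies*
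$$\|\mathbb E\widehat\Delta_v-\Delta_v\|\le\frac{Cp_v}{\sqrt{kS}},\qquad\mathbb E\|\widehat\Delta_v\|^2\le Ce^{2k}p_v.$$
*The averaged variant makes at most $C$ queries in expectation. Its bias is at most $Cp_vN^{-1/4}$, and its second moment is at most $Cp_v\log^2(2N)$.*

By Appendix A.1, there is a constant $\Lambda\ge1$ such that $\mathcal L$ is $\Lambda$-smooth on $\mathcal W$ and $\|\nabla\mathcal L\|\le\Lambda B_W$ there. With $\lambda=1/(4\Lambda)$, we measure stationarity by the gradient mapping
$$\mathcal G(\theta)=\lambda^{-1}\big(\theta-\mathrm{Proj}_{\mathcal W}(\theta-\lambda\nabla\mathcal L(\theta))\big).$$
If all $\|W^{(l)}\|_F\le B_W$, as [1] assumes of its iterates, then $\mathcal G(\theta)=\nabla\mathcal L(\theta)$. We do not need that assumption.

**Theorem 1.** *Let Assumptions 1–3 hold. Put $V=e^k$ in the capped variant and $V=\log(2N)$ in the averaged variant. Let $s^2=\frac1{MI}+\frac{pV^2}K$ and $\eta=\min\{\lambda,1/(s\sqrt R)\}$.*

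*(a) With at most $S$ queries per exploration and any $k\in[1,S]$,*
$$\frac1R\sum_{r<R}\mathbb E\|\mathcal G(\theta_r)\|^2\le C\left(\frac1{\sqrt{MT}}+\frac IT+e^k\sqrt{\frac{pI}{KT}}+\frac{p^2}{kS}\right).$$

*(b) With at most $C$ expected queries per exploration,*
$$\frac1R\sum_{r<R}\mathbb E\|\mathcal G(\theta_r)\|^2\le C\left(\frac1{\sqrt{MT}}+\frac IT+\log(2N)\sqrt{\frac{pI}{KT}}\right).$$

For the converse, an *$(S,N)$-algorithm* knows the topology, the losses, and all data reachable from training nodes along $\mathcal E_0$. It performs $N$ explorations of at most $S$ queries each. Each starts at a uniform training node of a client that the algorithm chooses. Its memory and computation are unrestricted.

**Theorem 2.** *Let $M\ge2$, $p\in(0,1]$ and $S,N,L\ge1$, and let $\mathcal E_0$ contain all intra-client edges. For every $(S,N)$-algorithm there is a width-one instance with these parameters, with $B_W=1$ and absolute constants in Assumptions 1–3, on which the output $\hat\theta\in\mathcal W$ satisfies*
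$$\mathbb E\|\mathcal G(\hat\theta)\|^2\ge\frac{c_0\,p^2}{S\min\{S,\log2N\}}.$$
*Here $c_0>0$ is absolute. For $p=1$, the same bound holds with $\mathcal E_0=\emptyset$.*

**Corollary 1.** *If $T/I\ge(S/p)^8$, a uniformly chosen iterate of the capped variant matches Theorem 2 up to a factor $C$.*

*Proof.* Take $k=\min\{S,1+\frac14\log N\}$. Each of the first three terms in Theorem 1(a) is at most $eR^{-1/4}\le ep^2/S^2$. The last term has the required order. ∎

Three remarks relate these results to earlier bounds.

(1) Take $\mathcal E_0=\emptyset$ and spend as many samples as one fan-out-$F$ tree of [1]. The residual is then $\mathcal O(F^{-L})$ for $k=1$ and $\mathcal O(F^{-2L})$ for $k=S$. The plug-in gradient has residual $\Omega(F^{-1})$ in the worst case. Our exploration distributes the samples differently and may draw more than $F$ at one node.

(2) The parameters $K$ and $I$ affect only the transient terms. The trade-off in (1) between infrequent cross-client training and residual error is therefore avoidable.

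(3) Reaching $p^2/S^2$ takes $N=e^{\Theta(S)}$, which Theorem 2 shows to be necessary. The lower bound is a worst case over graph sizes, so it is consistent with convergence on each fixed graph, as in [4].

**Communication Complexity:** A query can be answered with one embedding-sized vector and one weight. An exploration therefore transmits $\mathcal O(S+L)$ such vectors. Models are exchanged $T/I$ times, compared with $T$ times in [1]. With $K=1$ and $I$ sufficiently large, Theorem 1(b) reaches error $\varepsilon^2$ using $\mathcal O(\varepsilon^{-2}+p\varepsilon^{-4}\log^2(1/\varepsilon))$ expected queries in total.

## 6 Conclusion

Under a total budget of $S$ sampled edges per training node, the optimal limiting residual is $\Theta(p^2/S^2)$ at every fixed depth. After a polynomial number of periods, Theorems 1 and 2 also determine the rate at which it is approached.

The results are theoretical, and the constants are large and grow rapidly with $L$. The averaged variant and the case $k=1$ use only network evaluations, averages, distance comparisons and projections. For larger $k$, we do not bound the arithmetic needed to sample the density in Lemma A.3. Unlike in [1], messages can describe individual neighbors, and we make no privacy claim.

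## A Proof of Theorem 1

### A.1 Gradient Computations

The rows of $P^{(l)}$ and $\bar P^{(l)}$ sum to at most one. Induction on $l$ therefore shows that $z,h,\bar z,\bar h$ are bounded by $C$ and are $C$-Lipschitz on $\mathcal W$. With $z_\gamma=(z^{(l)}_{u_l})_l$, the chain rule gives
$$\nabla f_v=\mathbb E_\gamma G_\gamma(z_\gamma),\qquad\nabla\bar f_v=\mathbb E_\gamma\bar G_\gamma. \tag{4}$$
For $\theta\in\mathcal W$ and $\|\zeta\|\le C$, each block of $G_\gamma$ is a product of bounded factors that are Lipschitz in $(\theta,\zeta)$. Hence $G_\gamma$ is bounded and Lipschitz there. This yields the constant $\Lambda$ and shows that $\max_{\mathcal W}\mathcal L-\min_{\mathcal W}\mathcal L\le C$.

By the Markov property, $\mathbb E_\gamma p_{u_l}^{(l)}$ is the probability that one of the last $l$ steps leaves $\mathcal E_0$. Thus
$$\mathbb E_\gamma p^{(l)}_{u_l}\le p_v. \tag{5}$$

### A.2 Useful Lemmas

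A *polynomial kernel of degree $n$* assigns a probability measure $\Pi_\mu$ to every probability measure $\mu$ on $\mathbb R^d$, in such a way that
$$\Pi_\mu(B)=\int\kappa_B\,d\mu^{\otimes n}$$
for a bounded measurable function $\kappa_B$, for each Borel set $B$.

**Lemma A.1.** *If $\mu$ is the law of a sampler of cost $c$, then $\Pi_\mu$ is the law of a sampler of cost $n(c+2b)$.*

*Proof.* Run the sampler $n$ times to obtain $(x_i,w_i)$. For nonempty $E\subseteq[n]$, let $\mu_E$ be the empirical measure of $(x_i)_{i\in E}$. Then
$$|E|^n\Pi_{\mu_E}(B)=\sum_{i_1,\dots,i_n\in E}\kappa_B(x_{i_1},\dots,x_{i_n}).$$
Inclusion–exclusion keeps only the tuples that use every index, so
$$\sum_{E\ne\emptyset}(-1)^{n-|E|}\frac{|E|^n}{n!}\Pi_{\mu_E}(B)=\frac1{n!}\sum_{\pi\in\mathfrak S_n}\kappa_B(x_{\pi(1)},\dots,x_{\pi(n)}).$$
Choose $E$ uniformly among all subsets. Output a draw from $\Pi_{\mu_E}$ with weight
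$$2^n(-1)^{n-|E|}\frac{|E|^n}{n!}\prod_iw_i.$$
If $E$ is empty, use output and weight zero. By the identity, the law is $\Pi_\mu$. The new factor in the weight has modulus at most $(2e)^n\le e^{2n}$. ∎

**Lemma A.2.** *For $n\ge1$ and $\tau>0$, there is a bounded measurable $H:\mathbb R^n\to\mathbb C$ with the following property. For i.i.d. real variables $\xi_1,\dots,\xi_n$, the number $Q=\mathbb EH(\xi_1,\dots,\xi_n)$ satisfies $|Q|\le1$. If $\mathbb E\xi_1^4\le\tau^4$, then also*
$$|Q-e^{\mathrm i\mathbb E\xi_1}|\le480\tau/n.$$

*Proof.* Put $t_j=2^{j+1}\tau$, $E_0=(0,t_0]$, and $E_j=(t_{j-1},t_j]$ for $j\ge1$. Define
$$a_j^\pm=\mathbb E\big[|\xi_1|\mathbf 1\{\pm\xi_1\in E_j\}\big]/t_j\in[0,1].$$
Under the moment condition, $a_j^\pm\le16^{-j}$ and $\mathbb E\xi_1=\sum_jt_j(a_j^+-a_j^-)$.

The Fejér–Korovkin kernel of degree $m$ is an even trigonometric polynomial. It is a probability density on $[-\pi,\pi]$ under which $\cos x$ has mean $\cos\frac\pi{m+2}$. Since $|x|\le\pi|\sin(x/2)|$, Cauchy–Schwarz bounds its first absolute moment by $5/(m+1)$.

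The even periodic function
$$x\mapsto\exp\big(\mathrm it_j\min\{\sin^2(x/2),16^{-j}\}\big)$$
has modulus one and Lipschitz constant at most $t_j4^{-j}=2^{1-j}\tau$. Convolve it with the kernel of degree $n_j=\lfloor n2^{-j/2}/7\rfloor$. The result is a polynomial $q_j$ of degree at most $n_j$ in $a=\sin^2(x/2)$. It satisfies $|q_j|\le1$ on $[0,1]$, and
$$|q_j(a)-e^{\mathrm it_ja}|\le\frac{10\cdot2^{-j}\tau}{n_j+1}\le\frac{70\cdot2^{-j/2}\tau}n\qquad(0\le a\le16^{-j}).$$
If $n_j=0$, take $q_j=1$ instead. The bound still holds because $t_ja\le2^{1-j}\tau$.

Let $Q=\prod_jq_j(a_j^+)\overline{q_j(a_j^-)}$. Then $|Q|\le1$, and summing the errors of the factors gives $480\tau/n$. The total degree is at most $2\sum_jn_j\le n$. To obtain $H$, expand $Q$ into monomials and estimate the factors of each monomial from different $\xi_i$. ∎

**Lemma A.3.** *For $n\ge1$ and $r>0$, there is a polynomial kernel of degree $2n$ with the following property. If $\mu$ has mean $m$ and $\int\|x\|^4d\mu\le r^4$, then for every matrix $W$,*
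$$\Pi_\mu\big\{y:\|W(y-m)\|\le2\cdot10^5\|W\|_F\,r/n\big\}\ge0.8.$$

*Proof.* Let $s=n/(10^5r)$, and let $\psi$ be the square root of the $\mathcal N(0,s^2I_d)$ density. Take $H$ from Lemma A.2 with $\tau=10sr$. For $\mathbf x=(x_1,\dots,x_n)$, define
$$\Phi_{\mathbf x}(\omega)=\psi(\omega)H(\langle\omega,x_1\rangle,\dots,\langle\omega,x_n\rangle),\qquad\Phi_\mu=\int\Phi_{\mathbf x}\,d\mu^{\otimes n}.$$
For every $\mu$ we have $|\Phi_\mu|\le\psi$. Writing a hat for the unitary Fourier transform, we may therefore define a probability measure by
$$\Pi_\mu(B)=\int_B|\widehat\Phi_\mu|^2+\big(1-\|\Phi_\mu\|_{L^2}^2\big)\mathbf 1\{0\in B\}.$$
This is a polynomial kernel of degree $2n$, with
$$\kappa_B(\mathbf x,\mathbf x')=\mathrm{Re}\langle\mathbf 1_B\widehat\Phi_{\mathbf x},\widehat\Phi_{\mathbf x'}\rangle+\big(1-\mathrm{Re}\langle\Phi_{\mathbf x},\Phi_{\mathbf x'}\rangle\big)\mathbf 1\{0\in B\}.$$

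Assume the moment bound and draw $\omega$ from $\psi^2$. The mean of $\int\langle\omega,x\rangle^4d\mu$ is at most $3s^4r^4$, so this integral exceeds $\tau^4$ with probability at most $3\cdot10^{-4}$. For $\Phi^*(\omega)=\psi(\omega)e^{\mathrm i\langle\omega,m\rangle}$, Lemma A.2 gives
$$\|\Phi_\mu-\Phi^*\|_{L^2}^2\le12\cdot10^{-4}+0.048^2<0.06^2.$$

The function $|\widehat{\Phi^*}|^2$ is the $\mathcal N(m,I_d/(4s^2))$ density, under which $\|W(y-m)\|^2$ has mean $\|W\|_F^2/(4s^2)$. By Markov's inequality, it gives mass at least $15/16$ to the set in the statement. Plancherel's identity then gives that set $\Pi_\mu$-mass at least $(\sqrt{15/16}-0.06)^2>0.8$. ∎

We will use two elementary facts. First,
$$c/t\le\varphi(t)/\varphi(c)\le\sqrt{c/t}\qquad(0<c\le t). \tag{6}$$
Second, expanding the fourth moment shows that the average $\widetilde A$ of $n$ independent copies of $A$ satisfies
$$\|\widetilde A-\mathsf EA\|_4\le3\|A\|_4/\sqrt n. \tag{7}$$

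**Lemma A.4.** *Let $A$ have cost at most $c$ and satisfy $\|A\|_4\le r$, for known $c\ge1$ and $r>0$. For every $t>0$, there is a sampler $\mathrm{MEAN}(A,W,t)$ of cost at most $Ct$ such that*
$$\|\mathrm{MEAN}(A,W,t)-W\mathsf EA\|_8\le C\|W\|_F\,r\,\varphi(t)/\varphi(c).$$
*The constant is absolute, and the sampler is zero if $t<c$.*

*Proof.* Write $m=\mathsf EA$. The case $t<c$ follows from $\|m\|\le r$ and the monotonicity of $\varphi$, so assume $t\ge c$. All probabilities below refer to laws.

*Constant confidence.* We first attain error at most
$$\rho(t)=C_1\|W\|_Fr\varphi(t)/\varphi(c)$$
with probability at least $3/4$ and cost at most $18t$, for an absolute $C_1\ge1$.

If $t\le b$, average $\lceil t/c\rceil$ copies of $WA$ and apply Chebyshev's inequality.

If $t>b$, put $c'=\max\{c,b\}$ and let $A'$ average $\lceil c'/c\rceil$ copies of $A$. Its cost is at most $2c'$, and $\|A'-m\|_4\le r':=3r\sqrt{c/c'}$. Draw one copy $m_0$ of $A'$. With probability at least $80/81$, we have $\|m_0-m\|\le3r'$. For such a fixed $m_0$, a fresh copy satisfies $\|A'-m_0\|_4\le4r'$.

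Apply Lemmas A.3 and A.1 to $A'-m_0$, with radius $4r'$ and $n=\lceil t/c'\rceil$. If their output is $y$, return $W(m_0+y)$. The cost is at most $2c'+2n(2c'+2b)\le18t$. With probability at least $0.8\cdot80/81>3/4$, the error is at most $C_1\|W\|_Fr\sqrt{cc'}/t=\rho(t)$.

*Eighth moment.* Let $j_1=\lfloor\log_2(t/c)\rfloor$. For $0\le j\le j_1$, run the preceding sampler $64(j+1)$ times with budget $t2^{-j}$. Put $\rho_j=\rho(t2^{-j})\le2^j\rho(t)$. Let $Y_j$ be the first output lying within $2\rho_j$ of more than half the outputs, or zero if none does.

By Hoeffding's inequality, except with probability $e^{-8(j+1)}$, more than half the outputs lie within $\rho_j$ of $Wm$. In that event, the ball $B_j$ of radius $3\rho_j$ about $Y_j$ contains $Wm$. Let $B_{j_1+1}$ be the ball about zero of radius $\|W\|_Fr\le2^{j_1+1}\rho(t)$. This ball always contains $Wm$.

Starting from zero, project successively onto $B_0,\dots,B_{j_1+1}$ and return the result. Let $j^*$ be the least index from which all the balls contain $Wm$. Projection onto such a ball cannot increase the distance to $Wm$, so the final error is at most $6\cdot2^{j^*}\rho(t)$. Since $\Pr(j^*=j)\le e^{-8j}$, we have $\mathsf E2^{8j^*}<2$. The total cost is at most $\sum_j64(j+1)\cdot18t2^{-j}\le Ct$. ∎

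### A.3 Errors of Embeddings and Stochastic Gradients

**Proof of Lemma 1.** Put $\delta_j=2^{-j/2}\varphi_j$, so that $\delta_0=1$ and $\delta_j\le2^{-j}$. We prove the lemma by induction on $l$, together with
$$\mathrm{cost}(X^{(l)}_{v,j})\le C2^j,\qquad\|X^{(l)}_{v,j}\|_4\le Cp_v^{(l)}\delta_j,\qquad\sum_j\mathsf EX^{(l)}_{v,j}=h_v^{(l)}-\bar h_v^{(l)}. \tag{8}$$
For $l=0$, (8) is immediate. Assume it at layer $l-1$, and write $\varrho=p_v^{(l)}\le1$. By (8), $p_u^{(l-1)}=0$ implies $h_u^{(l-1)}=\bar h_u^{(l-1)}$. This settles the case $\varrho=0$, and shows that neighbors with $\alpha_u=0$ contribute nothing below.

*Step 1.* Since $p_u^{(l-1)}\le\alpha_u$, the induction hypothesis gives
$$\mathrm{cost}(A_j)\le c_j:=C2^j,\qquad\|A_j\|_4\le r_j:=C\varrho\delta_j.$$
These are the known bounds supplied to MEAN. Moreover,
$$\sum_j\mathsf EA_j=\sum_uP_{vu}\big(h_u^{(l-1)}-\bar h_u^{(l-1)}\big)+\sum_u(P_{vu}-\bar P_{vu})\bar h_u^{(l-1)}.$$
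Thus $\sum_jW\mathsf EA_j=z-\bar z$. In particular, $\|z-\bar z\|\le2B_W\sum_jr_j\le C\varrho$. We use this bound as the radius in Step 2.

*Step 2.* By Lemma A.4 and (6), the $j$-th summand has cost at most $C2^{i-j/4}$ and $L^8$ error at most
$$C\varrho\delta_j\frac{\varphi(2^{i-j/4})}{\varphi(c_j)}\le C\varrho\,2^{-j/2}\varphi_j\,\frac{2^{j/4}\varphi_i}{\varphi_j}=C\varrho\,2^{-j/4}\varphi_i.$$
Both bounds are summable in $j$. The projection is onto a ball containing $z$, so it does not increase the error. This proves the claims about $Z_i$.

*Step 3.* The cost of $U_i$ is at most $C\sum_{j\le i}2^j(2^{i-3j/2}+1)\le C2^i$. Its mean is $m_i=\bar z+\sum_{j\le i}W\mathsf EA_j$. By (7),
$$\|U_i-z\|_4\le C\varrho\sum_{j\le i}2^{-j}2^{-i/2+3j/4}+C\varrho\sum_{j>i}2^{-j}\le C\varrho2^{-i/2}.$$

*Step 4.* The cost of $X_i$ is at most $C2^i$. Put $m_{-1}=\bar z$. Since $\mathcal T_y$ is affine and the four samplers in (3) are independent,
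$$\mathsf EX_i=\mathsf E\mathcal T_{Z_i}(m_i)-\mathsf E\mathcal T_{Z_{i-1}}(m_{i-1}).$$
The sum telescopes. As $Z_i\to z$ in $L^8$ and $m_i\to z$, its limit is $\sigma(z)-\sigma(\bar z)=h-\bar h$. Finally,
$$X_i=\big[\mathcal T_{Z_i}(z)-\mathcal T_{Z_{i-1}}(z)\big]+\big[J(Z_i)-J(Z_{i-1})\big](U_i-z)+J(Z_{i-1})WA_i.$$
Both $Z_i$ and $Z_{i-1}$ have $L^8$ error at most $C\varrho\varphi_i$, including when $i=0$. For the first term, use $\|\mathcal T_y(z)-\sigma(z)\|\le\frac{L_\sigma}2\|y-z\|^2$. For the second, use the independence of $U_i$. This gives
$$\|X_i\|_4\le C\varrho^2\varphi_i^2+C\varrho^2\varphi_i2^{-i/2}+C\varrho\delta_i\le C\varrho\delta_i,$$
which completes the induction. ∎

**Proof of Lemma 2.** By (4), (5), Lemma 1 and the Lipschitz bound on $G_\gamma$,
$$\|\mathsf ED_i-\Delta_v\|\le Cp_v\varphi_i. \tag{9}$$
If $\gamma$ stays in $\mathcal E_0$, then $\bar G_\gamma=G_\gamma(\bar z_\gamma)$. Hence the projection in Step 2 ensures that, on every run,
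$$\|D_i\|\le C\Big(\mathbf 1\{\gamma\text{ leaves }\mathcal E_0\}+\sum_lp_{u_l}^{(l)}\Big).$$
The path is drawn by ordinary sampling, so (5) gives $\mathbb E\|D_i\|^2\le Cp_v$. The same pointwise bound with $z_\gamma$ in place of the estimates gives $\|\Delta_v\|\le Cp_v$.

*Capped variant.* If $S<C_*$, the zero estimate has the claimed bias, since $\sqrt{kS}\le C_*$. Otherwise the cost is at most $S$. There are then at most $S$ queries, and $|w|\le e^{S/b}=e^k$. This proves the second-moment bound. We have $\mathbb E[wD_i]=\mathsf ED_i$, and $2^i>S/(2C_*)$ gives
$$\varphi_i\le2C_*\varphi(S)=2C_*/\sqrt{kS}.$$
The bias bound follows from (9).

*Averaged variant.* All weights equal one, and $\varphi_i=2^{-i/2}$. The expected number of queries is at most $\sum_i2C_*2^i\pi_i=2C_*$. The mean is $\mathbb ED_{i_*}$, so (9) gives the bias bound. Lemma 1 and (5) give $\mathbb E\|D_i-D_{i-1}\|^2\le Cp_v2^{-i}$ for $i\ge1$, and the case $i=0$ was shown above. The second moment is therefore at most
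$$\sum_iCp_v2^{-i}/\pi_i=Cp_v(i_*+1)^2.\qquad∎$$

### A.4 Main Proof of Theorem 1

Condition on $\theta=\theta_r$. By Lemma 2, $\|\mathbb Ed_r-\nabla\mathcal L(\theta)\|\le\beta$, where $\beta=Cp/\sqrt{kS}$ in case (a) and $\beta=CpN^{-1/4}$ in case (b).

The local part of $d_r$ has variance at most $C/(MI)$. Sampling clients without replacement has no more variance than sampling with replacement, so the correction has variance at most $CpV^2/K$. Thus $d_r$ has variance at most $Cs^2$.

Let
$$\Psi(\theta)=\min_{u\in\mathcal W}\big\{\mathcal L(u)+2\Lambda\|u-\theta\|^2\big\}.$$
Write $u$ for the minimizer and $\xi=\theta-u$. For every $a>0$, optimality gives
$$u=\mathrm{Proj}_{\mathcal W}\big(u-a(\nabla\mathcal L(u)-4\Lambda\xi)\big). \tag{10}$$
Taking $a=\lambda$ and using nonexpansiveness of the projection, we obtain $\|\mathcal G(\theta)\|\le5\Lambda\|\xi\|$. Taking $a=\eta$, we obtain
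$$\|\theta_{r+1}-u\|\le\big\|(1-4\eta\Lambda)\xi-\eta(d_r-\nabla\mathcal L(u))\big\|.$$
Since $4\eta\Lambda\le1$ and $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(u)\|\le\Lambda\|\xi\|$,
$$\begin{aligned}\mathbb E\|\theta_{r+1}-u\|^2&\le\big((1-3\eta\Lambda)\|\xi\|+\eta\beta\big)^2+C\eta^2s^2\\&\le(1-3\eta\Lambda)\|\xi\|^2+\frac{\eta\beta^2}{3\Lambda}+C\eta^2s^2.\end{aligned}$$
The second line uses convexity of the square. Using $u$ as a candidate in the definition of $\Psi(\theta_{r+1})$ gives
$$\mathbb E\Psi(\theta_{r+1})\le\Psi(\theta_r)-\frac\eta5\|\mathcal G(\theta_r)\|^2+\frac23\eta\beta^2+C\eta^2s^2.$$
On $\mathcal W$, the values of $\Psi$ lie between $\min_{\mathcal W}\mathcal L$ and $\max_{\mathcal W}\mathcal L$. Summing over $r$ therefore yields
$$\frac1R\sum_{r<R}\mathbb E\|\mathcal G(\theta_r)\|^2\le C\Big(\frac1{\eta R}+\eta s^2+\beta^2\Big)\le C\Big(\frac1R+\frac s{\sqrt R}+\beta^2\Big).$$
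Now $s/\sqrt R\le(MT)^{-1/2}+V\sqrt{p/N}$. In case (b), $\beta^2\le C\sqrt{p/N}$. Both claims follow. ∎

## B Proof of Theorem 2

We use [12, Lemma 1] together with Bernstein's lower bound for polynomial approximation of $|t|$. For every even $q\ge2$, they provide symmetric probability measures $\nu_\pm$ on $[-1,1]$ whose moments agree through order $q$ and which satisfy
$$\int|t|\,d\nu_+-\int|t|\,d\nu_-\ge c_1/q,$$
where $c_1>0$ is absolute.

Let $q$ be the least even integer that is at least $\min\{S,\log_2(8N)\}$. Put $\rho=\frac18\sqrt{q/S}<\frac14$.

**Instances.** First take $L=1$, $\mathcal W=[-2,2]$ and the identity activation. Each client has $n$ training nodes. Each training node has feature $1/2$, a self-loop of weight $1-p$, and $n'$ private leaves on other clients, each of weight $p/n'$. A leaf's own row is a self-loop.

Under prior $\pm$, draw $t_v\sim\nu_\pm$ independently for each training node. Given $t_v$, its leaves have independent $\mathrm{Bernoulli}(\frac12+\rho t_v)$ features. Use the convex, Lipschitz, $1$-smooth loss with
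$$\ell'(z)=\min\{(z-\tfrac12)_+,2\}-y,$$
where $y\in[0,1]$ is chosen below.

**Separation.** Let $a_v$ be the aggregated feature of $v$. The objective is convex, and $\mathcal L'(1)$ is the average of $a_v\ell'(a_v)$. As $n'\to\infty$, $a_v\to\frac12+p\rho t_v$. By symmetry of $\nu_\pm$ and the law of large numbers, as $n,n'\to\infty$ the derivative $\mathcal L'(1)$ converges in probability to
$$\frac{p\rho}4\int|t|\,d\nu_\pm+\frac{p^2\rho^2}2\int t^2d\nu_\pm-\frac y2.$$
The second moments agree. We can therefore choose $y$ so that these limits are $\pm2g$, where
$$\frac{c_1p\rho}{16q}\le g\le1.$$
Choose $n\ge16N^2$ and $n'$ large enough that $\pm\mathcal L'(1)\ge g$ with probability at least $7/8$ under prior $\pm$.

On the positive event, convexity gives $\mathcal L'(\theta)\ge g$ for $\theta\in[1,2]$. Since $\theta-\lambda g\in\mathcal W$, it follows that $\mathcal G(\theta)\ge g$ there. In the same way, on the negative event, $\mathcal G(\theta)\le-g$ for $\theta\in[-2,1]$.

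**Indistinguishability.** An exploration sees at most $S$ leaves, all belonging to its root. Let $Q_\pm$ be the law of $S$ distinct leaves of one root, encoded as signs $\varsigma_i$. Its density with respect to the uniform distribution is
$$\int\prod_{i=1}^S(1+2\rho t\varsigma_i)\,d\nu_\pm(t).$$
If $q\ge S$, the two laws coincide. Otherwise, by Parseval's identity, the squared $L^2$ distance between the densities is at most
$$\sum_{j>q}\binom Sj(4\rho^2)^j\le\sum_{j>q}(e/16)^j\le4^{-q}.$$
In both cases, $\mathrm{TV}(Q_+,Q_-)\le1/(8N)$.

Until a root repeats, the algorithm's observations can be simulated from $N$ independent draws from $Q_\pm$. A repeat has probability at most $N^2/n$. The two laws of $\hat\theta$ are therefore within total variation distance $\frac18+2N^2/n\le\frac14$. Hence
$$\Pr\nolimits_+(\hat\theta\ge1)+\Pr\nolimits_-(\hat\theta<1)\ge\tfrac34.$$
Removing the two exceptional events, each of probability at most $1/8$, shows that the risk averaged over the two priors is at least $g^2/4$. Some fixed instance has at least this risk. Since $g\ge c_1p/(128\sqrt{qS})$ and $q=\mathcal O(\min\{S,\log2N\})$, the bound follows.

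For $L>1$, use this construction in the last layer. In the lower layers, take identity propagation and the constant activations $\sigma_u^{(l)}\equiv x_u$. The objective, the value of $p$ and the available information are unchanged. For $p=1$, training nodes have no intra-client edges, so the proof also covers $\mathcal E_0=\emptyset$. ∎

## C The Residual of the Plug-in Gradient

Use the graph of Appendix B with $p=1$. Give exactly half the leaves of each root feature one, and the rest feature zero. On $[-2,2]$, let $\ell'(z)=(z-\frac12)+(z-\frac12)_+$, and extend $\ell'$ by constants. Then $|\mathcal L'(\theta)|\ge|\theta-1|/4$.

Let $\hat a$ be the mean of $F$ independently sampled leaves. The expected plug-in gradient $\tilde g(\theta)=\mathbb E[\hat a\,\ell'(\theta\hat a)]$ is $2$-Lipschitz and negative at zero. By Khintchine's inequality,
$$\tilde g(1)\ge\tfrac14\mathbb E|\hat a-\tfrac12|\ge\frac1{8\sqrt{2F}}.$$
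Thus $\tilde g$ has a zero in $(0,1)$, and every such zero satisfies $|\mathcal L'(\theta)|^2\ge1/(8192F)$. Adding constant lower layers gives the same conclusion at every depth.
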